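# Recruiting Distant Experts: Sharp Recovery Times and an N log N / log log N Threshold for Hard Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard router must move its boundaries to the places where the target changes. For piecewise linear regression, recent work showed that the loss is cubic near the correct partition, and that a signed square-root update (`SqrtGD`) converges geometrically there while gradient descent (`GD`) converges polynomially. We ask how long a randomly initialized router takes to reach this regime. We solve the problem for the convex target with $N$ equal segments and $K=\lambda N$ affine experts. For fixed $\lambda>1$, both `GD` and `SqrtGD` need $\exp(N^{1/\gamma+o(1)})$ steps, where $\gamma=2(\lambda-1-\log\lambda)/\log 2$. In the limit of many segments, their time-averaged loss decays as $(\log t)^{-\gamma+o(1)}$. For $K=N$ the recovery time is doubly exponential. Polynomial-time recovery has a sharp threshold at $K\sim\frac{\log 2}{2}\,N\log N/\log\log N$, below the $N\log N$ experts needed to cover all segments at initialization. The lower bounds also hold for momentum and `Adam`.

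## 1 Introduction

A mixture-of-experts (MoE) model can use its capacity only if the router places experts where they are needed. Random initialization leaves some regions of the input space with too many experts and others with too few, and training must correct this imbalance.

*Square-Root Gradient Routing* (Anonymous, 2026) gives a model in which the correction can be studied exactly. Trainable boundaries divide an interval among affine experts, which are refitted by least squares after every router update. Near the correct partition, `GD` reduces the loss like $t^{-3}$ and `SqrtGD` reduces it geometrically. That analysis starts with one boundary close to each kink of the target, so the experts are already correctly allocated. This leaves two questions:

*How long does a router take to bring in an expert from elsewhere?*

*How many extra experts make this time polynomial?*

**A signal that is squared at every expert.** Anonymous (2026) notes that a correctly placed boundary can receive a gradient from a misplaced neighbor. This effect is negligible locally, but it is how distant experts learn of a shortage. A boundary displaced by $\delta$ creates a residual of order $\delta^2$ at the next boundary, which settles at a displacement of order $\delta^2$. Across $M$ experts the signal shrinks to roughly $\delta^{2^M}$. Taking its square root gains only one expert of range.

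**From the signal to the recovery time.** This picture suggests that by time $t$ a shortage can recruit experts from about $\log_2\log t$ segments away. The loss is then governed by rare stretches that have no surplus over this distance on either side. We prove matching bounds that confirm the resulting exponents.

**Contributions.**

- We determine the recovery time of `GD` and `SqrtGD` from random initialization, and the sharp number of experts needed for polynomial time (Theorem 1, Corollary 1).
- We determine the exponent of their loss curve (Theorem 2), and show that exact parameterization costs doubly exponential time (Theorem 3).
- We prove the lower bounds for a class of optimizers that includes momentum, clipping, step-size schedules and `Adam`. All results concern the discrete iterations.

## 2 Related Work

**Routing and over-parameterization.** The model and `SqrtGD` are due to Anonymous (2026), whose guarantees are local and have $K=N$. Discontinuous least-squares fitting with movable nodes was studied earlier by Baines (1994).

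The closest result from random initialization is that of Marion & Berthier (2023). They recover a step function with $N$ comparable pieces using order $N\log N$ neurons, enough to start with several in every piece. Coverage at initialization also underlies the guarantees of Zhou et al. (2025) for Gaussian mixtures and of Candocia et al. (2026) for mixtures of linear experts. These works give sufficient widths in other models. We study widths at which coverage fails, and obtain bounds in both directions.

**Slow gradient dynamics.** Exponential lower bounds for randomly initialized gradient descent are known for constructed sequences of saddles (Du et al., 2017) and for deep scalar linear networks (Shamir, 2019).

Our proofs borrow ideas from lattice dynamics: the no-passing principle (Middleton, 1992), stationary barriers to front propagation (Keener, 1987), and the pinning of defects in Frenkel–Kontorova chains (Braun & Kivshar, 2004). Slow motion of distant defects is familiar from Carr & Pego (1989), where interactions decay only exponentially with distance. Dominance of rare regions is familiar from trapping problems (Donsker & Varadhan, 1975). Our induction for momentum adapts the `Adam` analysis of Anonymous (2026).

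## 3 Expert Recruitment and Convergence Analysis

We define the model in §3.1, bound the dynamics from a given initialization in §3.2, and treat random initialization in §3.3. Logarithms are natural unless a base is shown.

### 3.1 Problem Setup and Preliminaries

Inputs are uniform on $[0,N]$, and the target is

$$f^\star(x)=\sum_{j=1}^{N-1}\max\{x-j,0\}.$$

Its *kinks* are the integers $1,\dots,N-1$. The router has boundaries $0=b_0<b_1<\dots<b_K=N$, with $K\ge N$ and fixed endpoints. Expert $i$ is the least-squares affine fit $\widehat h_i$ on *cell* $i$, the interval $(b_{i-1},b_i)$. Define

$$F(\boldsymbol b)=\sum_{i=1}^K\int_{b_{i-1}}^{b_i}(f^\star-\widehat h_i)^2\,dx,\qquad g_i=\frac{\partial F}{\partial b_i}.$$

The population loss is $F/N$. Differentiating $F$ instead only rescales the learning rate. The kink errors and the *recovery time* are

$$\Delta_j=\min_i|b_i-j|,\qquad \Delta=\max_j\Delta_j,\qquad T=\min\{t:\Delta(t)\le 1/10\}.$$

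We call $u_i=b_i-i$ the *height* of boundary $i$. Heights rise across stretches with too few experts and fall across stretches with a surplus.

**Definition 1 (Root-bounded rules).** Fix $\beta\in[0,1)$ and put

$$\theta=\Big(\frac{1+\beta}2\Big)^{1/4},\qquad \eta_0=\frac{1-\theta}{2\cdot10^4}\sqrt{\frac{1-\beta}{1+\beta}}.$$

A rule is *root-bounded* if it has the form

$$m_i(t)=\sum_{k=0}^t w_{i,t,k}\,g_i(t-k),\qquad b_i(t+1)=b_i(t)-s_{i,t}\operatorname{sgn}m_i(t),$$

where $0\le w_{i,t,k}\le\beta^k$ and $0\le s_{i,t}\le\eta_0\min\{1,\sqrt{|m_i(t)|}\}$. The weights and steps may depend on the whole history.

**Definition 2 (`GD` and `SqrtGD`).** Take $\beta=0$, a clipping level $\Gamma\ge1$, and $0<\eta\le\eta_0\Gamma^{-q}$. The update

$$b_i(t+1)=b_i(t)-\eta\,\psi(g_i(t)),\qquad \psi(z)=\operatorname{sgn}(z)\min\{|z|,\Gamma\}^q, \tag{1}$$

is `GD` for $q=1$ and `SqrtGD` for $q=1/2$.

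Choosing $\Gamma=1$ allows a learning rate independent of $N$. Choosing $\Gamma=N^4$ gives the unclipped methods, because Lemma 1 below implies $|g_i|\le N^4$.

Both methods are root-bounded. So is the signed square root of a momentum average of clipped gradients, with a small enough learning rate. For `Adam` with $\beta_1^2<\beta_2$ and stabilizer $\varepsilon_{\rm A}>0$, the step is at most $\eta\min\{C,|\widehat m_i|/\varepsilon_{\rm A}\}$, where $C=C(\beta_1,\beta_2)$. Hence `Adam` is root-bounded when $\eta\max\{C,\sqrt{C/\varepsilon_{\rm A}}\}\le\eta_0$.

### 3.2 Residual Geometry and Deterministic Bounds

For real $a<b$, define

$$L(a,b)=\sum_{j\in\mathbb Z\cap(a,b)}\frac{(j-a)(b-j)^2}{(b-a)^2},\qquad R(a,b)=\sum_{j\in\mathbb Z\cap(a,b)}\frac{(j-a)^2(b-j)}{(b-a)^2}. \tag{2}$$

Write $L_i$ and $R_i$ for their values on cell $i$.

**Lemma 1 (Endpoint residuals).** *The residuals $f^\star-\widehat h_i$ at the left and right ends of cell $i$ are $L_i$ and $R_i$, and*

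$$g_i=R_i^2-L_{i+1}^2.$$

*With $\ell=b-a$, the following hold.*

1. *$L$ is nondecreasing in $b$, and $R$ is nonincreasing in $a$. Each kink's contribution is $1$-Lipschitz in either endpoint.*
2. *A kink at distances $x,y$ from the left and right ends contributes at most $\min\{x,y,y^2/x\}$ to $L$ and at most $\min\{x,y,x^2/y\}$ to $R$. It contributes at least $\min\{x,y\}/2$ to $L+R$.*
3. *$L,R\le\max\{\ell,\ell^2\}$. Moreover $R^2\le\ell(\ell+1)L$ and $L^2\le\ell(\ell+1)R$.*

The next result shows that boundaries cannot be drawn quickly across a long stretch without surplus.

**Proposition 1 (Slow recruitment).** *Let $h$, $W\ge0$, $c\ge1$ and $n>8W$ be integers with $c+n<K$. Suppose that*

$$u_i(0)\ge h\quad(c\le i\le c+n),\qquad u_i(0)\ge h-W\quad(0\le i<c).$$

*Put $M=n-8W$. Then every root-bounded rule satisfies*

$$u_{c+8W}(t)\ge h-\tfrac1{2000}\qquad\text{for all }t<10^{3\cdot2^M}.$$

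For the converse, call a pair $0\le i<j\le K$ *lean* if $u_j(0)\ge u_i(0)-1$, and call $j-i$ its length. Let $D$ be the largest length of a lean pair. Let $D_\partial$ be the largest length of one with $i=0$ or $j=K$. Empty maxima are zero.

**Proposition 2 (Recruitment succeeds).** *Put $\rho=1+\max\{D/2,D_\partial\}$. From every initialization, `GD` and `SqrtGD` satisfy*

$$T\le K^2\eta^{-1}(20\rho)^{6\cdot2^\rho}.$$

*For $t\ge T$ they satisfy $\Delta(t+1)\le\Delta(t)-\eta(\Delta(t)/20)^{2q}$.*

Thus neither method is ever trapped. After time $T$, the error $\Delta$ decays like $O(1/t)$ under `GD` and geometrically under `SqrtGD`. Appendices A and B prove these statements.

### 3.3 Random Initialization

From now on, the $K-1$ initial boundaries are independent uniform points of $[0,N]$, listed in increasing order. Put

$$\lambda=K/N,\qquad I=\lambda-1-\log\lambda,\qquad \gamma=\frac{2I}{\log2}.$$

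**Theorem 1 (Recovery time).** *Fix $\lambda_0>1$ and $\varepsilon\in(0,1)$. Suppose $\lambda_0\le\lambda=o(\log N)$, and put $M_N=\log N/(2I)$. With probability tending to one as $N\to\infty$:*

1. *every root-bounded rule has $T\ge\exp\big(2^{(1-\varepsilon)M_N}\big)$;*
2. *`GD` and `SqrtGD` have $T\le K^2\eta^{-1}\exp\big(2^{(1+\varepsilon)M_N}\big)$.*

**Corollary 1 (Sharp threshold).** *Let `GD` and `SqrtGD` use $\eta\ge N^{-O(1)}$. The following hold with probability tending to one.*

1. *For fixed $\lambda>1$, both have $T=\exp(N^{1/\gamma+o(1)})$.*
2. *Let $K\sim\alpha N\log N/\log\log N$ with $\alpha>0$. If $\alpha>\frac12\log2$, both recover in polynomial time. If $\alpha<\frac12\log2$, every root-bounded rule needs superpolynomial time.*

*Proof.* In the first case $2^{M_N}=N^{1/\gamma}$. In the second, $I\sim\lambda$, so $2^{M_N}=(\log N)^{(\log2)/(2\alpha)+o(1)}$. ∎

With twice as many experts as segments, $1/\gamma\approx1.13$, so recovery takes more than exponential time. At the polynomial threshold, the expected number of segments containing no initial boundary is still $N^{1-o(1)}$.

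The slowdown also governs the population loss.

**Theorem 2 (Loss curve).** *Fix $\lambda>1$, $\Gamma$ and $\eta$, and let $K=\lceil\lambda N\rceil$. For `GD` or `SqrtGD`, define*

$$\mathcal L_N(t)=\mathbb E\,\frac1t\sum_{s<t}\frac{F(\boldsymbol b(s))}{N}.$$

*Then both $\liminf_N\mathcal L_N(t)$ and $\limsup_N\mathcal L_N(t)$ equal $(\log t)^{-\gamma+o(1)}$ as $t\to\infty$. The lower bound holds for every root-bounded rule, even for its best iterate before time $t$.*

The two optimizers therefore share one exponent, although their local rates are polynomial and geometric. Without extra experts, recovery is slower still.

**Theorem 3 (Exact parameterization).** *Let $K=N$. For every $\varepsilon>0$ there is $\xi>0$ such that, for all large $N$, with probability at least $1-\varepsilon$, every root-bounded rule has*

$$T\ge\exp(2^{\xi N}).$$

*`GD` and `SqrtGD` always have $T\le\eta^{-1}\exp(O(2^N\log N))$.*

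Appendix C proves the three theorems.

## 4 Discussion and Limitations

**The target and initialization.** The sharp constants are proved for equal segments, equal slope gaps, uniform inputs and independent initial boundaries. The lower bound uses an explicit barrier adapted to this target. We do not claim the same constants for other targets, or any result for soft routing or language models.

**The optimizer.** We use exact population gradients and exact expert fits, and we have not optimized $\eta_0$. For momentum and `Adam` we prove only lower bounds. Definition 1 excludes rules whose steps do not vanish with the gradient, such as sign descent or a square root with an additive offset. It also excludes injected noise and load-balancing losses. Such devices could move a surplus expert without waiting for the regression gradient to reach it.

## 5 Conclusion

In this model, the cost of training a randomly initialized router is the cost of bringing experts to the regions that lack them. The distance over which this can be done grows like $\log_2\log t$ for both `GD` and `SqrtGD`. This law determines the recovery time, the loss curve and the number of experts needed for polynomial-time training.

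## References

Anonymous. Square-root gradient routing: Geometrical understanding of router optimization in sparse MoEs. Submitted to ICLR 2027, 2026.

M. J. Baines. Algorithms for optimal discontinuous piecewise linear and constant $L_2$ fits to continuous functions with adjustable nodes in one and two dimensions. *Math. Comp.* 62, 1994.

O. M. Braun and Y. S. Kivshar. *The Frenkel–Kontorova Model.* Springer, 2004.

A. Candocia, A. Varma and M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184, 2026.

J. Carr and R. L. Pego. Metastable patterns in solutions of $u_t=\epsilon^2u_{xx}-f(u)$. *Comm. Pure Appl. Math.* 42, 1989.

M. D. Donsker and S. R. S. Varadhan. Asymptotics for the Wiener sausage. *Comm. Pure Appl. Math.* 28, 1975.

S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

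J. P. Keener. Propagation and its failure in coupled systems of discrete excitable cells. *SIAM J. Appl. Math.* 47, 1987.

P. Marion and R. Berthier. Leveraging the two-timescale regime to demonstrate convergence of neural networks. arXiv:2304.09576, 2023.

A. A. Middleton. Asymptotic uniqueness of the sliding state for charge-density waves. *Phys. Rev. Lett.* 68, 1992.

O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. *COLT*, 2019.

M. Zhou, W. Xu, M. Fazel and S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.

## A Proofs for Residual Geometry and Slow Recruitment

The reflection $x\mapsto N-x$ changes $f^\star$ by an affine function and exchanges $L$ with $R$. Every statement below therefore has a mirror image, which we use freely.

### A.1 Proof of Lemma 1

Least-squares fitting is linear in the target and reproduces affine functions, so it suffices to treat one hinge. On $[0,1]$, the fit to $\max\{x-s,0\}$ is

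$$-s(1-s)^2+(1-s)^2(1+2s)x.$$

Its endpoint residuals are $s(1-s)^2$ and $s^2(1-s)$. Rescaling and summing gives (2). When we differentiate $F$, the terms involving fitted coefficients vanish by optimality, leaving $g_i=R_i^2-L_{i+1}^2$.

One kink contributes $\varphi=xy^2/(x+y)^2$ to $L$. This vanishes as the kink leaves the cell, and

$$\partial_y\varphi=\frac{2x^2y}{(x+y)^3}\in[0,1],\qquad \partial_x\varphi=\frac{y^2(y-x)}{(x+y)^3}\in[-1,1].$$

This proves part 1. Part 2 follows from the formula for $\varphi$, since the contribution to $L+R$ is $xy/(x+y)$.

A cell contains at most $\ell+1$ kinks, each contributing at most $\ell/2$. Also $(x^2y/\ell^2)^2\le\ell\cdot xy^2/\ell^2$. Cauchy–Schwarz now gives part 3. ∎

### A.2 A no-crossing principle

**Lemma 2.** *Consider a root-bounded rule. Let $d_0,\dots,d_t\ge0$ satisfy $d_{s+1}\ge\theta d_s$, and suppose that*

$$g_i(s)\le10^8\max\{d_s^2,d_s^4\}\qquad(s\le t). \tag{3}$$

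*Then $b_i(t+1)\ge b_i(t)-\frac{1-\theta}2d_t$.*

*Proof.* If $d_t\ge1$, the claim holds because every step is at most $\eta_0$. Otherwise, $d_{t-k}\le\theta^{-k}d_t$ gives

$$m_i(t)\le10^8d_t^2\sum_{k\ge0}(\beta/\theta^4)^k=10^8d_t^2\,\frac{1+\beta}{1-\beta}.$$

A leftward step requires $m_i(t)>0$ and has size at most $\eta_0\sqrt{m_i(t)}\le\frac{1-\theta}2d_t$. ∎

**Lemma 3.** *Root-bounded rules keep the boundaries strictly ordered. For integers $h\in[N-K,0]$ and $j\ge1$, each of the following properties holds at all times if it holds initially:*

$$u_i>h\ \text{ for all }1\le i\le j;\qquad\qquad u_i\le h\ \text{ for all }j\le i\le K.$$

*For (1), which has no memory, any time may be taken as the initial time.*

*Proof.* Let $d_t$ be the length of a cell. By Lemma 1(3), Lemma 2 applies to its right endpoint and the mirror image applies to its left endpoint. Induction gives $d_{t+1}\ge\theta d_t>0$.

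For the first property, put $d=u_i-h$. As long as $u_{i-1}\ge h$, Lemma 1 gives

$$R_i\le R(i-1+h,\ i+h+d)\le4\max\{d,d^2\}.$$

Since $u_0=0\ge h$, simultaneous induction with Lemma 2 gives $d_{t+1}\ge\theta d_t$ for all $1\le i\le j$. This preserves strict and weak inequalities alike. The second property is the mirror image. ∎

### A.3 Proof of Proposition 1

Put $a=c+8W$ and $\tilde b_k=b_{a+k}-a-h$ for $-a\le k\le M$. Integer translations preserve (2). We construct a barrier that the points $\tilde b_k$ cannot cross from the right.

**Step 1. Define the barrier.** Let

$$(z_{-7},\dots,z_0)=(-8,\ -6.999,\ -5.964,\ -4.778,\ -3.402,\ -2.106,\ -1.02,\ -0.0005),$$

and extend to the left by $z_{k-8}=z_k-9$ for $k\le0$. Put $\delta_k=\frac12\,10^{-3\cdot2^k}$, so that $z_0=-\delta_0$ and $\delta_{k+1}=2\delta_k^2$. Extend to the right by

$$z_k=k-\delta_k\quad(0\le k<M),\qquad z_M(t)=M-(t+1)\delta_M.$$

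Only the last point moves. For $t<10^{3\cdot2^M}$ we have $z_M(t)\ge M-\frac12$, and all gaps between consecutive barrier points lie in $[\frac12,\frac32]$.

We have $z_k\le k$ for all $k$, and $z_k\le k-W$ for $k<-8W$. The hypotheses therefore give $\tilde b_k(0)\ge z_k$ for all $k$, and also $\tilde b_M(0)-z_M(0)\ge\delta_M$.

**Step 2. Show that the barrier pushes to the right.** We claim that

$$R(z_{k-1},z_k)\le\Big(1-\frac1{2000}\Big)L(z_k,z_{k+1})\qquad(k<M). \tag{4}$$

Each cell of the periodic part contains one kink, at distances $x,y$ from its ends. The table evaluates $L=xy^2/(x+y)^2$ and $R=x^2y/(x+y)^2$ over one period.

| Cell | $x$ | $y$ | $L\ge$ | $R\le$ |
|---|---|---|---|---|
| $(z_{-8},z_{-7})$ | 0.0005 | 1 | 0.000499 | $2.5\cdot10^{-7}$ |
| $(z_{-7},z_{-6})$ | 1 | 0.001 | $9.9\cdot10^{-7}$ | 0.000999 |
| $(z_{-6},z_{-5})$ | 0.999 | 0.036 | 0.001208 | 0.03354 |
| $(z_{-5},z_{-4})$ | 0.964 | 0.222 | 0.03377 | 0.14667 |
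| $(z_{-4},z_{-3})$ | 0.778 | 0.598 | 0.14694 | 0.191172 |
| $(z_{-3},z_{-2})$ | 0.402 | 0.894 | 0.191289 | 0.08602 |
| $(z_{-2},z_{-1})$ | 0.106 | 0.98 | 0.08631 | 0.00934 |
| $(z_{-1},z_0)$ | 0.02 | 0.9995 | 0.01922 | 0.000385 |

Each entry for $R$ is at most $0.9995$ times the entry for $L$ in the next row, read cyclically. This proves (4) for $k<0$.

For $0\le k<M$, the cell $(z_k,z_{k+1})$ has $x=\delta_k$ and $y\ge\frac12$, so $L(z_k,z_{k+1})\ge0.99\,\delta_k$. The left side of (4) is at most $0.77\,\delta_0$ when $k=0$, and at most $\delta_{k-1}^2=\delta_k/2$ when $k\ge1$. This proves the claim.

**Step 3. Bound the gradient above the barrier.** Suppose $\tilde b_k\ge z_k$ for all $k$, and $\tilde b_M-z_M\ge\delta_M$. Fix $k>-a$, and put $d=\tilde b_k-z_k$ and $i=a+k$. We verify (3). By monotonicity, $R_i\le R(z_{k-1},z_k+d)$.

If $d>\frac14$, then $R_i\le(\frac32+d)^2\le49d^2$.

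If $d\le\frac14$ and $k<M$, put $\Lambda=L(z_k,z_{k+1})$. Each perturbed barrier cell contains at most two kinks. Lemma 1(1) and (4) give

$$R_i\le\Big(1-\frac1{2000}\Big)\Lambda+2d,\qquad L_{i+1}\ge L(z_k+d,z_{k+1})\ge\Lambda-2d.$$

Hence either $g_i\le0$, or $\Lambda<8000d$ and $R_i\le8002d$.

If $d\le\frac14$ and $k=M$, the kink $M-1$ contributes at most $2\delta_{M-1}^2=\delta_M\le d$ to $R(z_{M-1},z_M+d)$. The kink $M$ contributes at most $d$. Hence $R_i\le2d$.

**Step 4. Induct on time.** The endpoint $\tilde b_{-a}$ is fixed. Lemma 2 and Step 3 give $d_{t+1}\ge\theta d_t$ for $-a<k<M$. For $k=M$ they give $d_{t+1}\ge\theta d_t+\delta_M$, because the barrier retreats by $\delta_M$. The assumptions of Step 3 therefore persist for all $t<10^{3\cdot2^M}$. In particular $\tilde b_0(t)\ge-\frac1{2000}$. ∎

### A.4 From barriers to unfitted kinks

**Lemma 4.** *Let $a'<a$ and $h'<h$ be integers with $u_{a'}\le h'+\frac1{2000}$ and $u_a\ge h-\frac1{2000}$. Then some kink $j\in(a'+h',a+h)$ has $\Delta_j\ge\frac12$. In any configuration, $F\ge\frac1{192}\,\#\{j:\Delta_j\ge\frac12\}$.*

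*Proof.* The interval contains at least $a-a'$ kinks. Only the $a-a'-1$ boundaries strictly between $b_{a'}$ and $b_a$ can lie at distance less than $\frac12$ from them, and each boundary does so for at most one kink.

If $\Delta_j\ge\frac12$, a single expert covers $(j-\frac12,j+\frac12)$. The best affine fit on this interval has squared error $1/192$, and these intervals are disjoint. ∎

## B Proof of Proposition 2

**Step 1. Find cells with zero residual.** For integers $h\in[N-K,0]$, define the *marker*

$$\sigma_h(t)=\min\{i\ge1:u_i(t)\le h\}.$$

It exists because $u_K=N-K$. Since $u_{\sigma_h-1}\ge h\ge u_{\sigma_h}$, cell $\sigma_h$ lies in $[\sigma_h+h-1,\sigma_h+h]$. Both of its residuals vanish.

Consecutive heights fall by less than one, so $\sigma_0<\sigma_{-1}<\dots<\sigma_{N-K}$. By Lemma 3, each marker is nondecreasing in time.

**Step 2. Divide the cells into blocks.** An *interior block* consists of the cells $\sigma_{h+1},\dots,\sigma_h$. The two *end blocks* are $1,\dots,\sigma_0$ and $\sigma_{N-K},\dots,K$. The unit intervals containing the marker cells separate the kinks into groups, one for each block. These groups are fixed while the markers are fixed. We give each block a radius $r$ as follows.

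For an interior block, let $i=\sigma_{h+1}(0)$, and let $n_h$ be the largest length of a lean pair starting at $i$. Every $j>i+n_h$ has $u_j(0)<u_i(0)-1\le h$. By Lemma 3, both markers remain in $[i,i+n_h+1]$. Put $r=1+n_h/2$.

For the end blocks put $r=1+D_\partial$. The same argument gives $\sigma_0\le r$. Also $K-\sigma_{N-K}+1\le r$, because $(\sigma_{N-K}(0),K)$ is lean unless its entries coincide.

Thus $1\le r\le\rho$, and each block has these properties:

- It has at most $2r$ cells, each within $r$ indices of one of its markers.
- While its markers are fixed, it lies in a fixed interval of length at most $2r$.
- Its markers change at most $4r$ times.

**Step 3. Propagate small residuals in time average.** Put $\chi(z)=\psi(z^2)$, and let $\Phi$ be the sum of $\chi(L_i)+\chi(R_i)$ over the cells of a block. Suppose its markers are fixed during $\tau$ consecutive times, and write $\langle\cdot\rangle$ for the average over those times. We claim that

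$$\langle\Phi\rangle\le864\,r^5\,\omega^{2^{-r}},\qquad \omega=\frac{3r}{\eta\tau}. \tag{5}$$

The function $\psi$ is odd and nondecreasing, and it is subadditive on $[0,\infty)$. Treating $L\ge R$ and $L<R$ separately gives

$$\psi(L^2-R^2)\ge\chi(L)-2\chi(R).$$

The net displacement of a boundary in the block over these $\tau$ updates is at most $2r+1\le3r$. Summing (1) therefore yields

$$\langle\chi(L_{i+1})\rangle\le2\langle\chi(R_i)\rangle+\omega. \tag{6}$$

Put $B=6r^2$. Lemma 1(3) gives $R_i^2\le BL_i$ and $R_i\le B$. Hence $\min\{R_i^2,\Gamma\}\le B\min\{L_i,\sqrt\Gamma\}$, and so $\chi(R_i)\le B\chi(L_i)^{1/2}$. By Jensen's inequality,

$$\langle\chi(R_i)\rangle\le B\langle\chi(L_i)\rangle^{1/2}. \tag{7}$$

Suppose $\omega\le1$, and put $A_k=3B^2\omega^{2^{-k}}$. Start at the left marker $\sigma$, where the residuals vanish. Induction with (6) and (7) gives

$$\langle\chi(R_{\sigma+k})\rangle\le A_k,\qquad \langle\chi(L_{\sigma+k})\rangle\le3A_k.$$

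The mirror estimates hold from the right marker. Each of the at most $2r$ cells thus contributes at most $12B^2\omega^{2^{-r}}$, which proves (5). If $\omega>1$, then (5) follows from $\chi(L_i),\chi(R_i)\le B^2$.

The same proof allows $r$ to be replaced by $\rho$.

**Step 4. Show that an accurate block stays accurate.** Let $E$ be the largest $\Delta_j$ over the kinks of a block, and suppose $E\le\frac1{10}$. Fix one such kink $j$. By symmetry, assume its nearest boundary is $b_i=j+d$, with $0\le d\le E$. Cells $i$ and $i+1$ belong to the block, so each kink inside them lies within $E$ of an end of its cell.

Cell $i+1$ can contain only the kink $j+1$, within $E$ of its right end. In cell $i$, the kink $j$ contributes between $d/4$ and $d$ to $R_i$. The only other possible kink there is $j-1$, within $E$ of the left end. Therefore

$$L_{i+1}\le E^2/0.9\le E/9,\qquad d/4\le R_i\le d+E^2\le1.1E.$$

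The step of $b_i$ has size at most $1.1\eta_0E\le E/4$. If $d\le E/2$, the new distance to $j$ is at most $3E/4$. If $d>E/2$, then

$$g_i\ge(E/8)^2-(E/9)^2\ge(E/20)^2,$$

and $b_i$ moves toward $j$ without crossing it. In both cases

$$\Delta_j(t+1)\le E-\eta(E/20)^{2q}. \tag{8}$$

The same argument applies to all kinks at once when $\Delta\le\frac1{10}$. This proves the last assertion of the proposition.

**Step 5. Make all blocks accurate together.** Put $\tau=\lceil3\rho\,\eta^{-1}(20\rho)^{5\cdot2^\rho}\rceil$. The markers change fewer than $K^2$ times in total. Among the first $K^2\tau$ times, there are thus $\tau$ consecutive times with no change. On this run, (5) gives

$$\langle\Phi\rangle\le864/20^5<1/1600$$

for every block.

By Lemma 1(2), a kink with $\Delta_j>\frac1{10}$ forces a residual above $\frac1{40}$, and hence $\Phi>1/1600$. So every block has $E\le\frac1{10}$ at some time in the run. By (8), this persists to the end of the run. Therefore

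$$T\le K^2\tau\le K^2\eta^{-1}(20\rho)^{6\cdot2^\rho}.\qquad∎$$

## C Proofs for Random Initialization

We use the standard representation of uniform spacings,

$$b_i(0)-b_{i-1}(0)=\frac NS\,G_i,\qquad S=\sum_{i=1}^KG_i,$$

where the $G_i$ are independent exponential variables of rate $\lambda$. In §C.1–C.3 we have $\lambda\ge\lambda_0>1$, and constants may depend on $\lambda_0$. In particular $\lambda=O(I)$.

### C.1 The probability of a stretch without surplus

**Lemma 5.** *A given pair of length $n$ is lean with probability at most $e^{1-(n-1)I}$.*

*Proof.* Put $x=n-1$. We may assume $x\le N$. The spacings are exchangeable, so the probability is $\mathbb P(b_n(0)\ge x)=\mathbb P(Z\le x)$, where $Z\sim\mathrm{Bin}(K-1,x/N)$. Markov's inequality gives

$$\mathbb P(Z\le x)\le\lambda^x\,\mathbb E\lambda^{-Z}\le\lambda^x\exp\!\Big(-\frac{(K-1)x}{N}\Big(1-\frac1\lambda\Big)\Big)\le e^{1-xI}.\qquad∎$$

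Put $J=\lceil\log^2N\rceil$, and let $\mathcal G$ be the event that $D<J$ and $|N/S-1|\le N^{-1/3}$. Lemma 5 and Chebyshev's inequality give $\mathbb P(\mathcal G)\to1$.

**Lemma 6.** *Let $N$ be large, $W=\lceil2\sqrt n\rceil$ and $48W<n\le J$. For each index $c$ with $n+J+2\le c\le K-n-J-1$, there is an event $\mathcal E_c$, determined by $\{G_i:|i-c|\le n+J\}$, with*

$$\mathbb P(\mathcal E_c)\ge c_0\exp(-2nI-8\lambda W)$$

*for a constant $c_0>0$. On $\mathcal E_c\cap\mathcal G$, cell $c$ initially has length at least one. Moreover, for every root-bounded rule and every $t<10^{3\cdot2^{n-48W}}$, some kink within $55W$ of $b_c(0)$ has $\Delta_j(t)\ge\frac12$.*

*Proof.* **Step 1. Define the event.** Put $v_i=\sum_{k\le i}(G_k-1)$. Let $\mathcal E_c$ require that:

1. $5W\le v_c-v_{c-1}\le6W$;
2. $|v_{c+k}-v_c|\le W$ and $|v_{c-1-k}-v_{c-1}|\le W$ for $0\le k\le n$;
3. $v_{c+n+k}\le v_{c+n}$ and $v_{c-1-n-k}\ge v_{c-1-n}$ for $0\le k\le J$.

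These five conditions involve disjoint sets of variables. Condition 1 has probability at least $\frac12e^{-6\lambda W}$. Each half of condition 3 has probability bounded below, because a random walk with negative drift stays nonpositive forever with positive probability. That probability is nondecreasing in $\lambda$.

For either half of condition 2, first take the variables to have rate one. Kolmogorov's inequality gives probability at least $1-n/W^2\ge\frac34$. On this event, the likelihood ratio of rate $\lambda$ to rate one is

$$\lambda^ne^{-(\lambda-1)\sum G_k}\ge e^{-nI-\lambda W}.$$

Multiplying these bounds gives the stated probability.

**Step 2. Apply the barriers.** On $\mathcal E_c$, the variables in the window sum to $O(J)$. On $\mathcal G$, differences of the initial heights $u_i$ within the window therefore agree with those of $v_i$ up to an error of at most one. Put

$$h=\lfloor u_c(0)\rfloor-W-1,\qquad h'=\lceil u_{c-1}(0)\rceil+W+1.$$

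Then $h-h'\ge3W-5>0$, and cell $c$ has initial length in $[5W,6W+2]$.

For $c\le i\le c+n$, condition 2 gives $u_i(0)\ge h$. For $i<c$ in the window, the three conditions give

$$u_i(0)\ge u_c(0)-7W-1\ge h-6W.$$

For $i$ to the left of the window, the pair $(i,c)$ is not lean, so $u_i(0)>u_c(0)$.

Proposition 1 thus applies with $6W$ in place of $W$, and so does its mirror image. For all the stated times,

$$u_{c+48W}(t)\ge h-\tfrac1{2000},\qquad u_{c-1-48W}(t)\le h'+\tfrac1{2000}.$$

Lemma 4 gives an unfitted kink between $b_{c-1}(0)-47W$ and $b_c(0)+47W$. ∎

### C.2 Proof of Theorem 1

The assumptions give $M_N\to\infty$, $I=o(\log N)$ and $K=N^{1+o(1)}$.

**Lower bound.** Take $n=\lfloor(1-\varepsilon/2)M_N\rfloor$ in Lemma 6. Since $\lambda W=O(I\sqrt{M_N})=o(\log N)$,

$$\mathbb P(\mathcal E_c)\ge N^{-1+\varepsilon/2-o(1)}.$$

There are $\Omega(N/\log^2N)$ disjoint windows, and their events are independent. With probability tending to one, one of these events occurs together with $\mathcal G$. Since $n-48W\ge(1-\varepsilon)M_N$ for large $N$, the bound follows.

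**Upper bound.** Summing Lemma 5 over pairs gives

$$\mathbb P(D\ge n)\le CKe^{-(n-1)I},\qquad \mathbb P(D_\partial\ge n)\le Ce^{-(n-1)I}.$$

Thus $D\le(2+\varepsilon)M_N$ and $D_\partial\le M_N$ with probability tending to one. On this event $\rho\le1+(1+\varepsilon/2)M_N$. For large $N$ it follows that $6\cdot2^\rho\log(20\rho)\le2^{(1+\varepsilon)M_N}$, and Proposition 2 completes the proof. ∎

### C.3 Proof of Theorem 2

Here $K/N\to\lambda$, and constants may depend on $\lambda$ and $\eta$.

**Step 1. Count unfitted kinks.** Given large $t$, choose the least $n$ with $n-48\lceil2\sqrt n\rceil\ge\log_2\log t$. Then $n\sim\log_2\log t$, and Lemma 6 covers all times up to $t$.

On $\mathcal G$, the points $b_c(0)$ for which $\mathcal E_c$ occurs are at least one apart. A given kink is therefore supplied by at most $110W+1$ indices $c$. Lemma 4 gives

$$\min_{s\le t}F(\boldsymbol b(s))\ge\frac{\mathbf 1_{\mathcal G}\sum_c\mathbf 1_{\mathcal E_c}}{192(110W+1)}.$$

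Take expectations, divide by $N$, and let $N\to\infty$ with $n$ fixed. Since $\mathbb P(\mathcal G)\to1$, the lower limit is at least a constant times

$$W^{-1}e^{-2nI-8\lambda W}=(\log t)^{-\gamma+o(1)}.$$

**Step 2. Bound the loss of one block.** Within a cell, replace each hinge by its affine piece on the longer side of its kink. This changes that hinge by at most $\Delta_j$. By Lemma 1(2), a cell of length $\ell$ has loss at most

$$\ell\Big(\sum_j\Delta_j\Big)^2\le8\ell(L^2+R^2)\le8\ell B^2\big(\chi(L)+\chi(R)\big),$$

where $B=6r^2$ as in Appendix B. A block of radius $r$ therefore has loss at most $Cr^5\Phi$.

Split the first $t$ times into at most $4r+1$ runs on which its markers are fixed. Apply (5) to each run, and use $\tau^{1-2^{-r}}\le t^{1-2^{-r}}$. The time-averaged loss of the block is at most

$$Cr^{12}\,t^{-2^{-r}}.$$

**Step 3. Sum over blocks.** By Lemma 5, the end blocks contribute $O(1)$ in expectation, which vanishes after division by $N$. Distinct interior blocks have distinct initial left markers. The expected number with $n_h=n$ is thus at most $Ke^{1-(n-1)I}$, and

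$$\limsup_N\mathcal L_N(t)\le C\sum_{n\ge0}(n+2)^{12}e^{-nI}\,t^{-2^{-1-n/2}}.$$

Fix $\varepsilon\in(0,1)$. The terms with $n\le2(1-\varepsilon)\log_2\log t$ sum to at most $C\exp(-\frac12(\log t)^\varepsilon)$. The remaining terms sum to at most $(\log t)^{-(1-\varepsilon)\gamma+o(1)}$. Since $\varepsilon$ is arbitrary, the upper bound follows. ∎

### C.4 Proof of Theorem 3

The upper bound is Proposition 2 with $\rho\le N+1$.

For the lower bound, the spacing representation and Donsker's theorem show that $s\mapsto u_{\lfloor Ns\rfloor}(0)/\sqrt N$ converges in law to a Brownian bridge. The bridge is continuous and almost surely nonzero at $s=\frac12$. Choose $\xi\in(0,\frac18)$ so that it has no zero on $[\frac12,\frac12+2\xi]$ with probability greater than $1-\varepsilon$.

Put $c=\lceil N/2\rceil$, $n=\lfloor2\xi N\rfloor-1$ and $W=\lceil N^{2/3}\rceil$. For large $N$, with probability at least $1-\varepsilon$, we have $\max_i|u_i(0)|\le W-1$ and one of the following holds:

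- $u_i(0)\ge1$ for all $c\le i\le c+n$;
- $u_i(0)\le-1$ for all $c\le i\le c+n$.

In the first case, apply Proposition 1 with $h=1$, and then Lemma 4 with $a'=h'=0$. The second case is the mirror image, using $u_N=0$. In either case $\Delta(t)\ge\frac12$ for all $t<10^{3\cdot2^{n-8W}}$. Since $n-8W\ge\xi N$ for large $N$, the theorem follows. ∎
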